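# Limits of the Away-Step Frank-Wolfe Algorithm for Minimum-Area Enclosing Ellipsoidal Cylinders: Jamming, Cycling, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahipaşaoğlu and Todd analyzed a Frank-Wolfe method with away steps for the minimum-area enclosing ellipsoidal cylinder problem and its dual, the $D_k$-optimal design problem. They assumed that the variances along the run stay below a constant $C$. We show how far their guarantee can be improved for this method, with its uniform start, largest-violation rule and exact line search. For $m$ points in $\mathbf R^n$, the method always reaches efficiency $1/2$ in $O(n\ln m)$ iterations. No larger efficiency can be guaranteed, for any $k$: the method can run forever with all weights positive, and its modification for rank deficiency, which was conjectured not to cycle, can cycle. On data in general position the assumption holds, but for fixed $k$, reaching any fixed efficiency above $1/2$ can take $2^{\Omega(n)}$ iterations on inputs of polynomial size. Finally, under the assumption, accuracy $\epsilon$ takes $O(m+n\ln m+C/\epsilon)$ iterations. The exponent of $C$ cannot be lowered, even at the price of polynomial factors in $m$ and $1/\epsilon$.

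## 1 Introduction

We consider the minimum-area enclosing ellipsoidal cylinder (MAEC) problem: enclose $m$ points of $\mathbf R^n$ in an ellipsoidal cylinder whose section by a given $k$-dimensional subspace is as small as possible. Its dual asks for an optimal design for estimating $k$ of the $n$ parameters of a linear model. See Todd [10] for background.

Atwood's method [2] for the dual is the Frank-Wolfe method with away steps. For $k=n$ it has data-independent complexity bounds (Todd and Yıldırım [11], following Khachiyan [6]) and converges globally at a linear rate (Zhao [13]). For $k<n$, the best bound we know is that of Ahipaşaoğlu and Todd [1]. It is $O(m+k(\epsilon^{-1}+\ln k+\ln\ln m))$, with constants depending on an assumed bound $C$ on the variances at all iterates. They leave open whether this assumption can be removed. They also modify the method to handle singular designs, and conjecture that the modified method never cycles [1, Section 7].

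We answer both questions in the negative and locate the point of failure exactly. The method always reaches efficiency $1/2$ quickly, but it may never reach a prescribed larger efficiency. Putting the data in general position restores convergence, but the running time can then be exponential, even at constant accuracy. We also show that the best exponent of $C$ in an iteration bound is one.

Trouble at singular designs is an old theme. Silvey [9] showed that a singular design can be nonoptimal although no vertex direction improves it, and Atwood [3] gave a class of design sequences that converge even when the optimum is singular. Jamming of gradient methods goes back to Wolfe [12], and Nesterov [8] gave a nonsmooth problem on which the Frank-Wolfe method fails. Recently Harman [5] showed that a batch vertex-exchange method can remain at efficiency at most $3/4$ if its exchanges are badly ordered. In our examples the order of the steps is dictated by the algorithm's own greedy rule.

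Our exponential example follows the recursive pattern of Klee and Minty [7]; De Loera, Haddock and Rademacher [4] obtained such an example for Wolfe's minimum-norm-point method. We know of no earlier superpolynomial lower bound at constant accuracy for the algorithms of [1].

Section 2 recalls the problem and the algorithms, and Section 3 proves the upper bounds. Section 4 treats jamming and Section 5 cycling. Section 6 contains the two lower bounds on the number of iterations, and Section 7 discusses their scope. Two technical proofs are in the appendix.

## 2 Problem formulation and algorithms

### 2.1 The dual problem

Let $1\le k<n$, and let the columns $x_i=(z_i;y_i)\in\mathbf R^{n-k}\times\mathbf R^k$ of $X=[Z;Y]$ span $\mathbf R^n$. We write $e$ for a vector of ones and $e_j$ for a unit vector. A *design* is a vector $u\ge0$ with $e^Tu=1$, and $U:=\mathrm{Diag}(u)$. Put
$$K(u):=\sum_iu_i(y_i+Ez_i)(y_i+Ez_i)^T,\qquad\text{where } EZUZ^T=-YUZ^T .$$
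Such an *axis matrix* $E$ minimizes the sum in the semidefinite order. The dual of the MAEC problem is to maximize the concave function $g(u):=\ln\det K(u)$. With $g^*$ its optimal value, the *efficiency* of $u$ is
$$\mathrm{eff}(u):=\exp\big((g(u)-g^*)/k\big).$$

Define
$$\pi_i:=\tfrac1k(y_i+Ez_i)^TK(u)^{-1}(y_i+Ez_i).$$
When $XUX^T\succ0$, define also the *variances* $\xi_i:=x_i^T(XUX^T)^{-1}x_i$ and $\zeta_i:=z_i^T(ZUZ^T)^{-1}z_i$. By [1, Lemmas 8.1, 4.1 and 2.4],
$$k\pi_i=\xi_i-\zeta_i,\qquad \sum_iu_i\pi_i=1,\qquad \mathrm{eff}(u)\ge1/\max_i\pi_i. \tag{2.1}$$
In particular $\mathrm{eff}(e/m)\ge1/m$. Along the segment $u(\lambda):=(u+\lambda e_j)/(1+\lambda)$, $\lambda\ge-u_j$, we have [1, Section 3.1]
$$g(u(\lambda))-g(u)=\ln\frac{1+\lambda\xi_j}{1+\lambda\zeta_j}-k\ln(1+\lambda), \tag{2.2}$$
$$\frac1k\frac{dg}{d\lambda}=\frac{\pi_j}{(1+\lambda\xi_j)(1+\lambda\zeta_j)}-\frac1{1+\lambda}=\frac{\pi_j(u(\lambda))-1}{1+\lambda}. \tag{2.3}$$

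### 2.2 The two algorithms

The *violation* of index $i$ is $|\pi_i-1|$ if $u_i>0$, and $\max\{\pi_i-1,0\}$ otherwise.

**Algorithm 1** of [1] starts at $u=e/m$. It stops if all violations are at most $\epsilon$. Otherwise it selects an index $j$ of largest violation and maximizes $g$ along $u(\lambda)$. We say that it *updates* $j$. A step that makes $u_j$ zero is a *drop step*.

We use unnormalized weights $w$, with $u=w/e^Tw$, $W:=\mathrm{Diag}(w)$, and $w=e$ initially. An update of $j$ then changes only $w_j$. By (2.3) and concavity, if $\pi_j>1$ at one value of $w_j$ and $\pi_j<1$ at another, the line search ends strictly between them, with $\pi_j=1$.

**Algorithm 2** of [1] also keeps a design $\hat u$ with $Z\hat UZ^T\succ0$ and a list $R$, initially empty. The iterate $u$ is obtained from $\hat u$ by zeroing the components in $R$ and rescaling, and $E$ is the axis matrix of $\hat u$. If the stopping test fails, the first applicable rule below is used.

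1. If $\pi_i=0$ for some $i$ with $u_i>0$, add to $R$ all indices whose removal would make $Z\hat UZ^T$ singular.
2. If the selected index $j$ has $\hat u_j=0$, and $z_i^T(Z\hat UZ^T)^{-1}z_j\neq0$ for some $i\in R$, take the $i\in R$ for which this is largest in absolute value. Move the weight $\hat u_i$ to $j$, and replace $i$ by $j$ in $R$.
3. Otherwise update $j$ by an exact line search on $g(u)$.

The global analysis in [1] uses the following hypothesis.

**Assumption 2.1** *Every iterate satisfies $XUX^T\succ0$ and $\xi_i\le C$ for all $i$.*

## 3 Upper bounds

Part (b) below follows the halving argument of [1, 6], with the dependence on $C$ made explicit.

**Theorem 3.1** *Let $0<\epsilon\le1$. The following hold with absolute constants.*

*(a) On every instance, Algorithm 1 reaches efficiency at least $1/2$ within $O(n\ln m)$ iterations.*

*(b) Under Assumption 2.1, it stops within $O(m+n\ln m+C/\epsilon)$ iterations.*

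**Proof:** Write $\varphi(\lambda):=(1+\lambda\xi_j)(1+\lambda\zeta_j)$.

(a) While $\mathrm{eff}(u)<1/2$, the selected index has $\pi_j=\max_i\pi_i>2$, so $\lambda>0$. Since $\xi_j\ge k\pi_j$, the derivative (2.3) is negative once $k\lambda(1+\lambda\zeta_j)\ge1+\lambda$. Thus the step has $\lambda\le3$ unless $k=1$ and $\zeta_j\le1/6$. In that case (2.2) shows that $\lambda=2$ multiplies $K$ by at least $\pi_j/2$, so the next iterate has efficiency at least $1/2$ by (2.1).

It remains to count steps with $\lambda\le3$. These keep all weights positive and satisfy $\varphi(\lambda)=\pi_j(1+\lambda)$. By convexity, for $0\le x\le1$,
$$\varphi(x\lambda)\le1-x+x\pi_j(1+\lambda)\le\pi_j\big(1+x\lambda-(1-x)/2\big).$$
So (2.3) at $x\lambda$ is at least $(1-x)/32$, and the step increases $g$ by at least $k\lambda/64$. The initial gap is at most $k\ln m$. Hence the step lengths sum to at most $64\ln m$, and $e^Tw\le m^{65}$.

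Each step multiplies $\det XWX^T$ by $1+\lambda\xi_j\ge\sqrt{\varphi(\lambda)}>\sqrt2$. Since $XWX^T\preceq m^{65}XX^T$, there are $O(n\ln m)$ steps.

(b) Let $\kappa$ be the minimum of $1$ and the largest violation. For feasible $|\lambda|\le\kappa/(8C)$ we have $1-\kappa/4\le\varphi(\lambda)\le1+\kappa/3$. On the ascent side of this interval, (2.3) has absolute value at least $\kappa/2$. So every step other than a drop step gains at least $k\kappa^2/(16C)$.

Once $\mathrm{eff}(u)\ge1/2$, (2.1) gives $g^*-g(u)\le k\kappa$. From then on, at most $64C\,2^i$ non-drop steps have $\kappa\in(2^{-i-1},2^{-i}]$. Summing over $2^{-i}>\epsilon$ gives $O(C/\epsilon)$. The drop steps outnumber the other steps by at most $m$. □

## 4 Failure of global convergence

### 4.1 A planar example

**Example 4.1** Let $k=1$ and
$$X=\begin{bmatrix}0&0&0&1&-1\\5&6&-6&3&3\end{bmatrix}.$$
Initially $K=23$, and $23\le K\le97/3$ as long as $w_1=w_2=w_3=1$. The residuals $y_i+Ez_i$ of the last two points are $6w_5/(w_4+w_5)$ and $6w_4/(w_4+w_5)$. The smaller one has violation at least $1-9/23=14/23$, whereas $\pi_i-1\le13/23$ for all $i$. So the weight of that point is decreased. It is not dropped, since at weight zero its residual would be $6>\sqrt K$.

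For $\epsilon<14/23$, Algorithm 1 therefore runs forever. The optimal value of $K$ is $36$, so the efficiency never exceeds $97/108$.

Here two points of vanishing importance take all the algorithm's attention. The next construction lets us control this effect.

### 4.2 A family of instances

Let $n=p+k$, let $\beta\in[0,1)$, and let $P\ge4p$ be even. Take affine functions $\ell_1,\dots,\ell_p$ on $\mathbf R^p$, and put
$$Q(r):=\sum_i\ell_i(r)^2,\qquad\delta^2:=Q(0)\le1/4,\qquad y_\pm:=\sqrt{1\pm\beta}.$$
The instance has two kinds of points.

- There are at most $2p$ *active* points $(z_j;0)$, whose $z_j$ span $\mathbf R^p$. Except in Section 5, they are given by $z_j=e_j$, $j=1,\dots,p$.
- There are $kP$ *passive* points. For each $a\le k$, start with $P$ points $(0;ye_a)$, half with $y=y_+$ and half with $y=y_-$. Then, for each $i\le p$ and each $y\in\{y_+,y_-\}$, replace two copies of $(0;ye_1)$ by the two points $\big(\pm\nabla\ell_i/2;\,(y\pm\ell_i(0)/2)e_1\big)$.

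Let $u^+$ be the uniform design on the passive points built from $y_+$.

**Lemma 4.1** *Give the passive points weight $1$ and the active points weights $w_j\in[0,1]$, and put $\alpha:=\sum_jw_j/(kP)$. Let $r$ minimize*
$$Q(r)+\sum_jw_j(z_j^Tr)^2. \tag{4.1}$$
*Then $E=e_1r^T$ is an axis matrix, and with this $E$:*

*(a) Active indices have $\pi_j=\tau(z_j^Tr)^2$, where $\tau=1+\alpha+O(\delta^2)$ and $\tau\le1+\alpha$. Also $w_j\pi_j\le2\delta^2$, so an update of $j$ leaves $w_j\le2\delta^2$.*

*(b) Passive indices have violation at most $\beta+2\alpha+O(\delta)$.*

*(c) $g(u)-g(u^+)\le k\ln\big((1+\delta^2)/(1+\beta)\big)$.*

**Proof:** Rows $2,\dots,k$ of $YWZ^T$ vanish, so the same rows of $E$ may be taken to be zero. The four points built from $\ell_i$ have residuals $(y\pm\ell_i(r)/2)e_1$, whose squared lengths sum to $4+\ell_i(r)^2$. Hence the first row of $E$ is determined by minimizing (4.1). If $F\in[0,\delta^2]$ is the minimum, then
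$$K(u)=\frac{\mathrm{Diag}(P+F,P,\dots,P)}{kP(1+\alpha)}.$$
Parts (a) and (b) follow with $\tau=(1+\alpha)/(1+F/P)$, because every term of (4.1) is at most $\delta^2$. For (c), $K(u)\preceq(1+\delta^2)I/k$, while the same computation gives $K(u^+)\succeq(1+\beta)I/k$. □

From here to the end of Section 6.1, fix $k\ge1$ and $\epsilon\in(0,1)$. Choose $\sigma\in(0,1/10]$ with $\beta:=1-5\sigma^2>\epsilon$, and let $P$ be the least even integer with $P\ge2p/\sigma^2$. Then $\alpha\le\sigma^2$. For $\delta$ small enough in terms of $\sigma$ and $\epsilon$, the weights in Lemma 4.1 satisfy
$$\mathrm{eff}(u)<\frac1{1+\epsilon},\qquad\text{all passive violations are below }1-\tfrac52\sigma^2. \tag{4.2}$$
So whenever an active index has violation at least $1-2\sigma^2$, the algorithm continues and selects an active index.

### 4.3 Jamming near efficiency one half

**Theorem 4.1** *For every $k\ge1$ and $\epsilon\in(0,1)$, there is an instance with $n=k+2$ on which Algorithm 1 never stops. Every iterate is strictly positive and has efficiency below $1/(1+\epsilon)$.*

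**Proof:** Take $p=2$, $V:=1+\sigma/2$, $\ell_1:=\delta(r_1+r_2-V)/V$ and $\ell_2:=0$, with $\delta>0$ small. The minimizer of (4.1) satisfies
$$w_1r_1=w_2r_2=(\delta/V)^2(V-r_1-r_2).$$
For positive weights this gives $r_1,r_2>0$ and $r_1+r_2<V$. If exactly one weight $w_j$ is zero, then $r_j=V$ and $\pi_j>1$.

Hence an update of an active index $j$ leaves $w_j>0$ and $r_j=\tau^{-1/2}\ge1-\sigma/2$. The other residual is then below $\sigma$, so its violation exceeds $1-2\sigma^2$. Initially both violations are at least $1-2\delta^2$. By (4.2) and induction, the algorithm updates active indices forever. □

Thus the constant $1/2$ in Theorem 3.1(a) is best possible, and nonsingularity of all iterates does not imply convergence to the optimal value.

## 5 Cycling in the rank-deficient case

The next result disproves the conjecture in [1, Section 7].

**Theorem 5.1** *For every $k\ge1$ and $\epsilon\in(0,1)$, there is an instance with $n=k+2$ on which Algorithm 2, started at $e/m$, enters a cycle of length two at a design of efficiency below $1/(1+\epsilon)$.*

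**Proof:** Take $p=2$, $\ell_1:=\delta(r_1-2)/2$ and $\ell_2:=0$, with $\delta>0$ small. Use three active points, with
$$z_1=(1,0)^T,\qquad z_2=(3/4,1)^T,\qquad z_3=(3/4,-1)^T.$$
Initially $r_2=0$ and $0<r_1=O(\delta^2)$, so $0<\pi_2=\pi_3<\pi_1=O(\delta^4)$. By (4.2) and symmetry, we may assume that index 2 is selected. When $w_2=0$,
$$r_1=\frac{2\delta^2}{\delta^2+4w_1},\qquad z_3^Tr=0,\qquad z_2^Tr=\tfrac32r_1. \tag{5.1}$$
With $w_1=1$ this gives $\pi_2<1$, so index 2 is dropped.

Now $\pi_3=0$, and Rule 1 applies. Apart from $z_3$, all the $z_i$ of positive weight lie on the first axis, and five of them are nonzero. Hence $R=\{3\}$. The axis matrix is still given by (5.1), and Lemma 4.1 applies to $u$ with $w_2=w_3=0$.

Next, index 1 is selected. As $w_1\to0$ we have $r_1\to2$, so the line search ends with $\pi_1=1$. Then $\pi_2=9/4$, and index 2 has the largest violation. Since $Z\hat UZ^Te_2=-\hat u_3z_3$,
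$$z_3^T(Z\hat UZ^T)^{-1}z_2=-1/\hat u_3\ne0.$$
Rule 2 therefore replaces $R$ by $\{2\}$ and leaves $u$ unchanged. The new state is the old one with indices 2 and 3 interchanged, so the next iteration reverses the exchange. The efficiency bound is (4.2). □

## 6 Lower bounds on the number of iterations

The instances above are degenerate. We now turn to instances that satisfy Assumption 2.1. From here on, $\|\cdot\|$ is the maximum norm or the matrix norm it induces.

### 6.1 Exponentially many iterations at constant accuracy

Constants in this subsection may depend on $k$ and $\epsilon$. We first describe an ideal counter, and then an instance on which Algorithm 1 follows it.

Let $p=5d+1$. For $1\le i\le d$, *level* $i$ consists of the indices $5i-4,\dots,5i$. Put
$$H:=\frac1\sigma,\qquad c:=\frac{2+\sigma}3,\qquad\rho_j:=\Big(1+\frac{p-j}{kP}\Big)^{-1/2}\in[0.997,1],$$
$$(a_1,\dots,a_5):=(-\tfrac23,\,1,\,-1,\,1,\,-\tfrac13).$$
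The partial sums $A_0,\dots,A_5$ of the $a_t$ are $0,-\frac23,\frac13,-\frac23,\frac13,0$. Define affine functions by $f_p:=1$ and
$$f_j(r):=\begin{cases}(1-r_p)\rho_j+\sigma r_p,& j\text{ in level }d,\\ (1-r_p)\rho_j+cr_p+\sum_{t=1}^5a_tr_{5i+t},& j\text{ in level }i<d.\end{cases}$$
Each $f_j$ depends only on coordinates larger than $j$. The absolute values of its linear coefficients sum to at most $5$.

An *ideal state* is a vector $\bar v\in\{\sigma,1,\infty\}^p$. It determines $\bar r$ through $\bar r_j=f_j(\bar r)/\bar v_j$ for $j=p,\dots,1$. A *first update* changes $\bar v_j$ from $\infty$ to $1$, a *lowering* from $1$ to $\sigma$, and a *raising* from $\sigma$ to $1$.

The *schedule* starts with all $\bar v_j=\infty$, makes the first updates of $1,\dots,p$ in order, and then executes $\mathrm{Run}(d)$, defined as follows.

> $\mathrm{Run}(i)$ lowers the five indices of level $i$ in increasing order. If $i>1$, the first and third lowerings are each followed by $\mathrm{Run}(i-1)$, and the second and fourth are each followed by raising the indices of level $i-1$ in increasing order.

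The schedule has more than $2^d$ updates.

**Lemma 6.1** *The schedule is well defined, and $\|\bar r\|\le H$ throughout. Suppose $j$ is about to be updated.*

*(a) At a first update, $\bar r_i=0$ for $i\ge j$ and $\bar r_i\in[0.3,1.35]$ for $i<j$. Afterwards $\bar r_j=\rho_j$.*

*(b) At a lowering, every $\bar r_i$ lies in $\{\sigma,c,1\}$, and $j$ is the least index with $\bar r_j=\sigma$. Afterwards $\bar r_j=1$.*

*(c) At a raising, every $\bar r_i$ equals $H$ or has absolute value at most $3H/4$, and $j$ is the least index with $\bar r_j=H$. Afterwards $\bar r_j=1$.*

**Proof:** (a) Here $\bar r_p=0$. On a fully updated level, $\bar r_i$ is $\rho_i$ plus a term common to the level. That term does not affect the level below, since $A_5=0$. On a partly updated level, the updated indices have $\bar r_i=\rho_i$. So each updated $\bar r_i$ is within $5\cdot0.003$ of some $1+A_t\in\{\frac13,1,\frac43\}$.

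(b), (c) Now $\bar r_p=1$, so the $f_j$ take a common value $F_i$ on level $i$, with $F_d=\sigma$. If $\bar v$ is constant on level $i$, then $F_{i-1}=c$.

We claim that $\mathrm{Run}(i)$, entered with $F_i=\sigma$ and $\bar v=1$ on levels $1,\dots,i$, ends with $\bar v=\sigma$ on level $i$ and $\bar v=1$ below it. After $t$ of its own lowerings, the first $t$ entries of $\bar r$ on level $i$ are $1$ and the rest are $\sigma$. Hence
$$F_{i-1}=c+(1-\sigma)A_t=c,\ \sigma,\ 1,\ \sigma,\ 1,\ c\qquad(t=0,\dots,5).$$
So both calls of $\mathrm{Run}(i-1)$ are entered with $F_{i-1}=\sigma$, and both rounds of raisings take place with $F_{i-1}=1$ and restore $\bar v=1$ on level $i-1$. The claim follows by induction.

At a lowering or raising in level $i$, the higher levels have entries in $\{\sigma,1\}$, and the levels below $i-1$ have entries $c$. At a lowering, level $i-1$ has entries $c$ or $1$. This gives (b).

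After $t$ raisings, level $i$ has $t$ entries $1$ followed by entries $H$. Level $i-1$ has $\bar v=1$ and entries $c-(H-1)A_t$. These are at most $3H/4$ in absolute value, since $H\ge10$. This gives (c). □

To realize the counter, put
$$\mu:=\sigma/2,\quad B:=5H^2,\quad\eta_j:=(100B)^{-j},\quad\theta:=2^{-c_1p},\quad s_j:=\theta^{p+1-j},$$
where $c_1$ is a sufficiently large constant. Let $X$ be the instance of Section 4.2 with
$$\ell_j(r):=\sqrt{s_j/\mu}\,\big(\mu r_j-f_j(r)+\eta_j\big).$$
Then $\delta^2=O(\theta)$. The scales $s_j$ keep smaller indices from influencing larger ones, and the $\eta_j$ break ties.

Write $v_j:=\mu+w_j/s_j$. Call the weights *close* to an ideal state if the passive weights are $1$, $w_j=1$ whenever $\bar v_j=\infty$, and otherwise
$$\bar v_j-2\eta_j\le v_j\le\bar v_j-\eta_j/2. \tag{6.1}$$
Note that (6.1) implies $0<w_j\le\theta$.

**Lemma 6.2** *If the weights are close to a state of the schedule, then for every $j$,*
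$$f_j(\bar r)-1.1\eta_j\le v_jr_j\le f_j(\bar r)-0.9\eta_j,\qquad|r_j-\bar r_j|\le B\eta_j. \tag{6.2}$$
*If $\bar v_j=\infty$, then $s_j/2\le r_j\le s_j$.*

**Proof:** The stationarity conditions for (4.1) are
$$v_jr_j=f_j(r)-\eta_j+b_j,\qquad b_j:=\sum_{i<j}\frac{s_i}{\mu s_j}\,\frac{\partial f_i}{\partial r_j}\,\big(\mu r_i-f_i(r)+\eta_i\big).$$
Thus $\|b\|=O(\theta)(1+\|r\|)$. Since $v_j\ge\mu$, back substitution gives $\|r\|\le2^{O(p)}(1+\|b\|)$. For large $c_1$ it follows that $\|b\|\le2^{O(p)}\theta\le\eta_{p+1}$.

We now use downward induction on $j$. The bounds for larger indices give
$$|f_j(r)-f_j(\bar r)+b_j|\le(5B+1)\eta_{j+1}\le\eta_j/10,$$
which is the first part of (6.2). If $\bar v_j$ is finite, (6.1) then yields
$$|r_j-\bar r_j|\le(1.1+2H)\eta_j/\mu\le B\eta_j.$$
If $\bar v_j=\infty$, then $f_j(\bar r)=\rho_j$ and $v_j=\mu+1/s_j$, so $s_j/2\le r_j\le s_j\le B\eta_j$. □

The next lemma is proved in Section 8.1.

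**Lemma 6.3** *There is a constant $c_2$ with the following property. Changing each entry of $X$ by at most $2^{-c_2p^2}$ changes $g$ and each $\pi_i$ by at most $\theta^{2p+1}$, both at $u^+$ and at all the weights of Lemma 4.1.*

**Theorem 6.1** *Fix $k\ge1$ and $\epsilon\in(0,1)$. For every $d\ge1$ there is a nonempty open set of instances, with $n=5d+k+1$ and $m=O(n)$, on which Algorithm 1 makes more than $2^d$ iterations and its first $2^d$ iterates have efficiency below $1/(1+\epsilon)$.*

*This set contains rational instances with $O(n^2)$ bits per entry in which any $n-k$ columns of $Z$ are linearly independent. These satisfy Assumption 2.1 for some finite $C$.*

**Proof:** Run the algorithm on any perturbation $X'$ of $X$ allowed by Lemma 6.3. We compute $r$ and $\pi$ from $X$. Every comparison below, and (4.2), holds with a margin much larger than $\theta^{2p+1}$, and so holds for $X'$ too.

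We show by induction that the algorithm follows the schedule, with weights close to the current ideal state. This is true at $w=e$. Let $j$ be the next index of the schedule.

*The algorithm selects $j$.* We use Lemmas 6.1 and 6.2, noting that $B\eta_i\le0.01$ for all $i$ and $B\eta_i\le\eta_j/100$ for $i>j$.

- At a first update, active indices $i<j$ have violation below $0.95$. We have $\pi_j\le2s_j^2$, while active indices $i>j$ have $s_j^2/(5\theta^2)\le\pi_i<1$.
- At a lowering,
$$0<r_j\le\frac{\sigma-0.9\eta_j}{1-2\eta_j}\le\sigma-\eta_j/2.$$
Every other index with $\bar r_i=\sigma$ has $|r_i-\sigma|\le\eta_j/100$. The remaining active violations are below $0.95$.
- At a raising,
$$r_j\ge\frac{1-1.1\eta_j}{\sigma-\eta_j/2}\ge H+\eta_j,$$
whereas $|r_i|\le H+\eta_j/100$ for $i\ne j$.

In each case $j$ has the largest active violation, and this exceeds $1-2\sigma^2$. By (4.2), $j$ is selected.

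*The new weights are close to the next ideal state.* Let $\bar v_j$ be the new ideal value and $\rho$ the new value of $\bar r_j$, so that $f_j(\bar r)=\rho\bar v_j$. Consider the two values of $w_j$ that give equality in (6.1). At both, the weights are close to the next state, and $\tau=\rho^{-2}+O(\theta)$ by the choice of the $\rho_j$.

By (6.2), $r_j\le\rho-0.4\eta_j$ at the larger value and $r_j\ge\rho+0.8\eta_j$ at the smaller. So $\pi_j-1$ changes sign between them, and the line search ends there. This completes the induction. The efficiency bound follows from Lemmas 4.1(c) and 6.3.

*General position.* The product of the maximal minors of $Z$ is a nonzero polynomial of degree at most $n2^m$. It cannot vanish on a grid with more than $n2^m$ values per entry. This gives the rational instances.

For such an instance, if $ZUZ^T$ is singular, then the $z_i$ in the support of $u$ are linearly independent. Some $E$ then makes all their residuals zero, so $K(u)=0$. Therefore $XUX^T\succ0$ on the set $\{u:g(u)\ge g(e/m)\}$, which contains all iterates. This set is compact, because $\det K(u)$ is an infimum of continuous functions of $u$. So the $\xi_i$ are bounded on it. □

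### 6.2 The dependence on $C$

To match the exponent of $C$ in Theorem 3.1(b), we need one update to force $N$ others whose weights are smaller by a factor of only $O(N)$. A nilpotent sign matrix of small norm achieves this.

Fix $k$ and $d$, and let $N$ be a large power of two. Constants may now depend on $k$ and $d$. We use Section 4.2 with
$$p:=dN+2,\qquad\beta:=0,\qquad P:=N^4,\qquad\epsilon:=1/(2kP).$$
The active indices are a special index $*$, an index $0$ forming level $0$, and levels $1,\dots,d$ of $N$ indices each.

With $A_0$ a Hadamard matrix of order $N/2$, put
$$A:=\begin{bmatrix}A_0&-A_0\\A_0&-A_0\end{bmatrix}.$$
Then $A^2=0$, $Ae=0$, and $A$ has spectral norm $\sqrt{2N}$. Let $\Gamma$ be the $p\times p$ matrix whose (level $1$, level $0$) block is $3e$, whose (level $i+1$, level $i$) block is $3A$ for $1\le i<d$, and which is zero elsewhere. Thus $\Gamma^2=0$ and $\|\Gamma\|\le3N$.

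Let $D:=\mathrm{Diag}(s)$, where now
$$s_*:=N^{-9},\qquad s_0:=N^{-19},\qquad s_j:=N^{-29}(10^4N)^{1-i}\ \text{ on level }i\ge1.$$
Put
$$\Gamma':=D^{-1}\Gamma^TD,\qquad G:=D(I-\Gamma)(I-\Gamma'),\qquad M:=G-D/8.$$
We have $\|\Gamma'\|\le3\cdot10^{-4}$. The matrix $\tilde\Gamma:=D^{1/2}\Gamma D^{-1/2}$ has spectral norm at most $1/2$, and $G=D^{1/2}(I-\tilde\Gamma)(I-\tilde\Gamma)^TD^{1/2}$. Hence $G$ is symmetric, $D/4\preceq G\preceq9D/4$, and $M\succeq D/8$.

Choose the $\ell_j$ so that
$$Q(r)=(r-M^{-1}Ge)^TM(r-M^{-1}Ge).$$
Then $\delta^2=O(\sum_js_j)=O(N^{-9})$, so $\delta=o(\epsilon)$.

With $W$ restricted to the active indices, the minimizer of (4.1) solves $(M+W)r=Ge$. Put
$$\nu:=r-e,\qquad h_j:=\tfrac18-w_j/s_j,\qquad q:=(I+\Gamma)h.$$
Writing $\circ$ for the entrywise product, this system becomes
$$(I-\Gamma)(I-\Gamma')\nu=h\circ r. \tag{6.3}$$
Multiplying by $I+\Gamma=(I-\Gamma)^{-1}$ gives
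$$q-\nu=-\Gamma'\nu-(I+\Gamma)(h\circ\nu). \tag{6.4}$$

The following lemma, proved in Section 8.2, covers the start of the run.

**Lemma 6.4** *For large $N$, Algorithm 1 updates only active indices, satisfies Assumption 2.1 with $C=O(N^{d+32})$, and stops. At some iteration $l_0$ it updates index $0$ from an iterate with $\|\nu\|\le V:=4p\epsilon=O(N^{-3})$.*

**Theorem 6.2** *Fix $k,d\ge1$. For all large powers of two $N$ there are an instance and a tolerance with $m,1/\epsilon=O(N^4)$ for which Algorithm 1 satisfies Assumption 2.1 with $C=O(N^{d+32})$ and makes at least $N^d$ iterations. Consequently, no iteration bound of the form $\mathrm{poly}(m,1/\epsilon)\,C^{a}$ with $a<1$ is valid.*

**Proof:** If $\|h\|=O(N^{-2})$, then (6.4) gives $\|q-\nu\|\le4\cdot10^{-4}\|\nu\|$ for large $N$. By (6.3) this applies at iteration $l_0$, so there $\|q\|\le2V$.

Consider any weights with $\|q\|\le2\cdot5^{d+1}V$. Then $h=(I-\Gamma)q$ has norm $O(N^{-2})$. So $0<w_j\le s_j$ for all active $j$, and $\tau=1+o(\epsilon)$. Since $\pi_j=\tau(1+\nu_j)^2$, we obtain
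$$\big|(\pi_j-1)/2-q_j\big|\le10^{-3}\max\{\|q\|,\epsilon\}\quad\text{for all active }j. \tag{6.5}$$

We claim that from iteration $l_0$ on, the entries of $q$ on level $i$ are at most $2\cdot5^iV$ in absolute value, and $|q_*|\le2V$. Suppose this holds when an index $j$ with violation $2\kappa>\epsilon$ is selected. By (6.5),
$$\|q\|\le1.01\kappa,\qquad|q_j|\ge0.99\kappa. \tag{6.6}$$
Changing $h_j$ by $\Delta$ changes $q_j$ by $\Delta$. It changes each entry of $q$ on the next level, if there is one, by $\pm3\Delta$, and it changes no other entry.

Consider the two values of $\Delta$ that make $q_j=\pm0.1\kappa$. They have the same sign and satisfy $0.89\kappa\le|\Delta|\le1.11\kappa$. At both, $\|q\|\le4.34\kappa$, which is less than five times the old $|q_j|$. So (6.5) applies, and $\pi_j-1$ has the sign of $q_j$. The line search therefore ends between these two values.

After the step, $|q_j|\le0.1\kappa$, and every entry on the next level has absolute value in $[1.66\kappa,4.34\kappa]$. In particular the claim is preserved.

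Now suppose $j$ lies on level $i<d$. Until the next update on levels $0,\dots,i$, the entries on those levels stay at most $1.01\kappa$ in absolute value. During that time each entry on level $i+1$ stays at least $1.66\kappa$ in absolute value until its own index is updated. While such an entry remains, (6.6), applied at the current iterate, prevents a selection on levels $0,\dots,i$, and (6.5) prevents stopping.

So each update on level $i$ is followed by at least $N$ updates on level $i+1$ before level $i$ is updated again. Starting from iteration $l_0$, this gives at least $N^d$ updates on level $d$.

For the last assertion, a polynomial of degree $b$ would give a bound $O(N^{4b+a(d+32)})$. This is $o(N^d)$ when $d$ is large. □

## 7 Discussion and Conclusions

Efficiency $1/2$ is an exact threshold for Algorithm 1. Below it, some point has violation greater than one, so no away step can be selected and progress is fast. Above it, away steps on points of negligible weight can occupy the method forever, or for exponentially many iterations on data in general position. The bounded-variance assumption of [1] therefore cannot be removed, the exponent one of $C$ is optimal, and the exchange rule for singular designs can cycle.

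Our results concern the algorithms as stated in [1], in exact arithmetic. They do not cover the alternative initialization used in the experiments there, or the variants that select the vertex of greatest improvement. Theorem 6.2 uses a small tolerance and does not show that the product $C/\epsilon$ is tight. The instances of Section 6 have widely separated scales, so they do not conflict with the good performance reported in [1] on random data.

## 8 Appendix

### 8.1 Proof of Lemma 6.3

Let $J$ be the Jacobian of $(\ell_1,\dots,\ell_p)$. It is $\mathrm{Diag}(\sqrt{s_j/\mu})$ times a triangular matrix with diagonal entries $\mu$ and bounded absolute row sums. The inverse of that triangular matrix has norm $2^{O(p)}$, so $J^TJ\succeq2^{-O(p^2)}I$.

Summing over the passive points built from $y_+$, for any vector $(a;b)\in\mathbf R^p\times\mathbf R^k$ we get
$$\sum_i(z_i^Ta+y_i^Tb)^2=\tfrac P2(1+\beta)\|b\|_2^2+\tfrac12\|Ja+b_1\ell(0)\|_2^2\ge\|b\|_2^2+\tfrac14\|Ja\|_2^2.$$
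In all the designs considered, each of these points has $u_i\ge1/m$. Hence $XUX^T$ and $ZUZ^T$ have inverses of norm $2^{O(p^2)}$. The entries of $X$ are $O(1)$, so the same holds throughout a neighborhood of $X$ of radius $2^{-O(p^2)}$.

In that neighborhood, $g=\ln\det XUX^T-\ln\det ZUZ^T$ and $\pi_i=(\xi_i-\zeta_i)/k$ have derivatives of size $2^{O(p^2)}$ with respect to the entries of $X$. Since $\theta^{2p+1}=2^{-O(p^2)}$, a large $c_2$ suffices. □

### 8.2 Proof of Lemma 6.4

The minimum of (4.1) is $Q(0)-r^T(M+W)r$, so $r^T(M+W)r\le\delta^2$. Index $*$ is not coupled to the others, so the same argument applies without it. It gives, for all active weights,
$$\sum_{j\ne*}(s_j/8+w_j)r_j^2=O(N^{-19}). \tag{8.1}$$
By the Cauchy-Schwarz inequality, the sum of $|\nu_j|$ over level 1 is $O(N^{5.5})$. Hence $(\Gamma'\nu)_0=O(N^{-4.5})=o(\epsilon)$. Rows $*$ and $0$ of (6.3) now read
$$r_*=\frac1{7/8+w_*/s_*},\qquad r_0=\frac{1+o(\epsilon)}{7/8+w_0/s_0}. \tag{8.2}$$

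*Only active indices are updated.* Until $*$ is first updated, $\pi_*$ is of order $N^{-18}$, while passive violations are $O(N^{-3})$. So the algorithm neither stops nor selects a passive index. Any other active index that still has weight $1$ has $\pi_j=O(N^{-19})$ by (8.1). Hence $*$ is the last active index to receive its first update.

After that update, all active weights are at most $2\delta^2$ by Lemma 4.1(a). Then $\tau=1+o(\epsilon)$ and passive violations are $o(\epsilon)$, so no passive index is selected later either.

*The variances are bounded.* The total weight is at most $m$, and the passive points alone span $\mathbf R^n$. For a passive index, $\xi_i\le1/u_i\le m$. For an active index, $\zeta_j\le m(M^{-1})_{jj}\le8m/s_j$ and $\pi_j\le2r_j^2\le16\delta^2/s_j$. So Assumption 2.1 holds with
$$C=O(m/\min_js_j)=O(N^{d+32}).$$
By Theorem 3.1(b) the algorithm stops. In particular, $*$ is updated at some time.

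*Index $0$ is updated after $*$.* Consider the last update of $0$ before the first update of $*$. By (8.2) it is not a drop step, so it leaves $r_0^2=1/(1+\alpha)+o(\epsilon)$. Here $2\epsilon\le\alpha\le2p\epsilon$, because $w_*=1$.

By (8.2), $r_0$ changes by only $o(\epsilon)$ until index $0$ is next updated. Once $*$ has been updated, $\tau=1+o(\epsilon)$, so the violation of index $0$ lies in $(\epsilon,3p\epsilon)$. The algorithm must therefore update it again, at an iteration $l_0$. At that iteration all violations are at most $3p\epsilon$.

*The bound on $\nu$.* At iteration $l_0$ we have $r_j^2\le1+V$ for all active $j$, and $r_j^2\ge1-V$ if $w_j>0$. So $\nu_j\le V$. Let $S:=\{j:\nu_j<-V\}$. For $j\in S$, either $w_j=0$ or $r_j<0$. Since $M\nu=s/8-Wr$, this gives $(M\nu)_j\ge s_j/8$.

As $\|D^{-1}M\|=O(N)$, the coordinates outside $S$ contribute only $O(NV)s_j=o(s_j)$ to $(M\nu)_j$. Thus $M_{SS}\nu_S$ is entrywise positive, while $\nu_S$ is entrywise negative. This contradicts $M\succ0$ unless $S$ is empty. □
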